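\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{propn}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{The ordering cones for which quasiconvex vector optimization problems can be scalarized}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Descent methods for $K$--quasiconvex vector optimization are often
motivated by the fact that weighted sums destroy quasiconvexity. In this
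work we determine for which cones $K$ this happens, and how badly. All linear
scalarizations of all $K$--quasiconvex functions are quasiconvex if and only if
every two-dimensional face of the dual cone lies in the closure of its extreme
rays. This condition holds for the Lorentz and semidefinite cones, and it also
characterizes the cones for which weighted sums find every weakly efficient
point. For a general cone, each weight has an integer index $\nu$: every $\CC^2$
function on a ball of $\RR^\nu$ is a scalarization, while no scalarization of a
$\CC^2$ map has a critical point of Morse index larger than $\nu$. We compute the
index for several classes of cones and apply the results to the inexact
projected gradient method.
\end{abstract}

\noindent{\bf Keywords:} Vector optimization; $K$--quasiconvexity; Linear
scalarization; Morse index; Gradient-like method.

\medskip

\noindent{\bf Mathematics Subject Classification (2020):} 90C29; 90C26; 26B25;
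52A20.

\section{Introduction}

Preferences between the values of a vector function $F$ are commonly described
by a convex cone $K$. The nonnegative orthant compares finitely many criteria,
the semidefinite cone compares covariance matrices, and cones of nonnegative
functions compare outcomes that depend on a parameter. The function $F$ is
$K$--quasiconvex when the decisions that meet any given target form a convex
set.

The usual way of solving such a problem is to minimize a weighted sum
$\ip{w}{F}$, with $w$ in the dual cone $K^\star$; see \cite{luc}. Benoist,
Borwein and Popovici \cite{bbp} proved that $F$ is $K$--quasiconvex exactly when
the sums with \emph{extreme} weights are quasiconvex. For the orthant, other
weights may give non-quasiconvex sums. This is one of the reasons why Bello
Cruz, Bento, Bouza Allende and Costa \cite{source} treat $K$--quasiconvex
problems, for a general cone, by the inexact projected gradient method of
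\cite{fukuda}. Their convergence proof has to split each weight into extreme
directions. Quasiconvexity of \emph{all} weighted sums is known as
$*$--quasiconvexity \cite{jon} or, in an equivalent form, natural quasiconvexity
\cite{tanaka}. It is imposed as a stronger hypothesis in theorems of the
alternative \cite{jon,fhv}, in set optimization \cite{chs} and in the theory of
risk measures \cite{abm}. Quasiconvex sums in separate variables are studied in
\cite{dk,abm,lara}. These works place conditions on the function.

Here we ask about the cone: \emph{for which $K$ can scalarization destroy
quasiconvexity, and how much can it destroy?} We know of no earlier treatment of
this question. Theorem \ref{main} answers the first part in terms of the
two-dimensional faces of $K^\star$. For the Lorentz and semidefinite cones
nothing is lost. Every weighted sum is quasiconvex and, if $F$ is continuous, the
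upper image is convex, as it is for $K$--convex problems. Theorem \ref{index}
answers the second part by an integer $\nu(K,w)$. In up to $\nu(K,w)$ variables
the weighted sum can be an arbitrary smooth function, and in more variables it
cannot. The largest index is $m-1$ for every polyhedral cone in $\RR^m$, and it
is $r-1$ for a product of $r$ Lorentz or semidefinite cones of any sizes.

The positive half of Theorem \ref{main} borrows the mechanism of the S-lemma. For
the semidefinite cone it can be deduced from Yuan's lemma \cite{yuan}. Our
argument through hyperplane sections goes back to Dubins \cite{dubins}, and is
used for quadratic forms in \cite[Chapter II]{barvinok}.

Section \ref{prel} fixes the notation and collects auxiliary facts. Section
\ref{secindex} introduces the index. In Section \ref{analysis} we characterize
the cones that preserve quasiconvexity and compute the index of several others.
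Section \ref{alg} concerns the limit of the inexact projected gradient method,
and Section \ref{final} closes with some remarks.

\section{Basic definitions and preliminary results}\label{prel}

Throughout, $K\subset\RR^m$ is a closed, convex and pointed cone with nonempty
interior, and $K^\star:=\{w:\ip{w}{y}\ge0\mbox{ for all }y\in K\}$. We write
$y\preceq_K z$ if $z-y\in K$, and $y\prec_K z$ if $z-y\in\inte(K)$. Given a
nonempty convex set $C\subset\RR^n$ and $F:C\to\RR^m$, we consider
\begin{equation}\label{P}
\min\nolimits_K F(x),\quad\mbox{s.t. }x\in C.
\end{equation}
A point $x^*\in C$ is \emph{weakly efficient} if no $x\in C$ satisfies
$F(x)\prec_K F(x^*)$. It is \emph{efficient} if $F(x)\preceq_K F(x^*)$ with
$x\in C$ forces $F(x)=F(x^*)$. The \emph{scalarization} with weight
$w\in K^\star$ is $F_w:=\ip{w}{F(\cdot)}$. Smooth functions on $C$ are understood
to be defined on a neighborhood of $C$. We denote by $J_F(x)$ the Jacobian and by
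$H_F(x)$ the quadratic map $h\mapsto D^2F(x)[h,h]$.

Fix $e\in\inte(K)$ and put
$$
B:=\{w\in K^\star:\ip{w}{e}=1\},\qquad
G:=\mbox{closure of the set of extreme points of }B.
$$
The set $B$ is compact and convex, has dimension $m-1$, and equals $\conv(G)$. An
\emph{edge} of $B$ is a face of dimension one. If $m=2$, then $B$ itself is an
edge.

\begin{dfn}
The function $F$ is $K$--quasiconvex on $C$ if
$\{x\in C:F(x)\preceq_K y\}$ is convex for every $y\in\RR^m$.
\end{dfn}

\begin{thm}[Theorem 3.1 of \cite{bbp}]\label{bbpthm}
$F$ is $K$--quasiconvex on $C$ if and only if $F_d$ is quasiconvex on $C$ for
every extreme point $d$ of $B$.
\end{thm}

Quasiconvexity passes to pointwise limits, so in this statement $d$ may range
over all of $G$. The next three lemmas are standard; for the first one see also
\cite{cf}.

\begin{lem}\label{scalar}
Let $f:C\to\RR$ be of class $\CC^1$ in {\rm(i)}, and of class $\CC^2$ in
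{\rm(ii)} and {\rm(iii)}.
\begin{itemize}
\item[i)] If $f$ is quasiconvex and $f(y)\le f(x)$, then $Df(x)(y-x)\le0$.
\item[ii)] If $f$ is quasiconvex, $x\in\inte(C)$ and $Df(x)h=0$, then
$D^2f(x)[h,h]\ge0$.
\item[iii)] If $D^2f(x)[h,h]>0$ whenever $x\in C$, $h\ne0$ and $Df(x)h=0$, then
$f$ is quasiconvex.
\end{itemize}
\end{lem}
\begin{proof}
In (i), $f\le f(x)$ on $[x,y]$. If (ii) failed, $f$ would have a strict local
maximum along a line. In (iii), $f$ cannot attain its maximum over a segment at
an inner point.
\end{proof}

\begin{lem}\label{finsler}
Let $f$ and $g\ge0$ be continuous on a compact set $X$, with $f>0$ wherever
$g=0$. Then $f+Mg>0$ on $X$ for all large $M$.
\end{lem}
\begin{proof}
The open sets $\{f+Mg>0\}$ increase with $M$ and cover $X$.
\end{proof}

\begin{lem}\label{section}
For $a\in\RR^m$, every extreme point of $B\cap a^\perp$ is an extreme point of
$B$ or lies on an edge of $B$.
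\end{lem}
\begin{proof}
Any other point $u$ of $B\cap a^\perp$ is in the relative interior of a face of
$B$ of dimension at least two. That face contains a segment centered at $u$ and
orthogonal to $a$.
\end{proof}

\section{The index of a weight}\label{secindex}

In this section we attach to each weight an integer that measures how far its
scalarizations can be from quasiconvex. A \emph{pair} $(A,Q)$ on a Euclidean
space $V$ consists of a linear map $A:V\to\RR^m$ and a map $Q:V\to\RR^m$ whose
components are quadratic forms.

\begin{dfn}\label{defindex}
The pair $(A,Q)$ is positive if
\begin{equation}\label{positive}
d\in G,\quad h\in V\setminus\{0\},\quad \ip{d}{Ah}=0
\qquad\Longrightarrow\qquad \ip{d}{Q(h)}>0.
\end{equation}
The index $\nu(K,w)$ of $w\in K^\star\setminus\{0\}$ is the largest dimension of
a space $V$ carrying a positive pair such that $A$ and $Q$ take values in
$w^\perp$.
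\end{dfn}

The space $V=\{0\}$ always qualifies. A different choice of $e$ only rescales the
elements of $G$, so the index does not depend on $e$. It is also unchanged when
$w$ is multiplied by a positive number.

\begin{lem}\label{basic}
Let $w\in B$.
\begin{itemize}
\item[i)] The positive pairs on $V$ form an open set, invariant under
$(A,Q)\mapsto(\alpha A,\beta Q)$ for $\alpha,\beta>0$.
\item[ii)] If $F$ is $\CC^2$ and $(J_F(x),H_F(x))$ is positive for all $x\in C$,
then $F$ is $K$--quasiconvex on $C$.
\item[iii)] If $(A,Q)$ is positive with values in $w^\perp$ and $h\ne0$, then
$w\notin\conv(G\cap(Ah)^\perp)$. In particular, $A$ is injective and
$\nu(K,w)\le m-1$.
\item[iv)] Let $(A,Q)$ be a pair on $V$ with $A(V)\subset w^\perp$. If
$\ip{d}{Q(h)}>\ip{w}{Q(h)}$ for all $d,h$ as on the left of \eqref{positive},
then $\dim V\le\nu(K,w)$.
\item[v)] $\nu(K,w')\ge\nu(K,w)$ for all $w'\in B$ close to $w$.
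\end{itemize}
\end{lem}
\begin{proof}
Positivity means that $\max\{|\ip{d}{Ah}|,\ip{d}{Q(h)}\}>0$ on the compact set
$\{(d,h):d\in G,\ \|h\|=1\}$, which gives (i). Item (ii) follows from Lemma
\ref{scalar}(iii) and Theorem \ref{bbpthm}.

In (iii), the linear function $\ip{\cdot}{Q(h)}$ is positive on
$G\cap(Ah)^\perp$ and vanishes at $w$. Since $w\in\conv(G)$, it follows that
$Ah\ne0$. For (iv), the pair $(A,\,Q-\ip{w}{Q}e)$ is positive with values in
$w^\perp$. For (v), let $(A,Q)$ be positive with values in $w^\perp$. Then
$(A-\ip{w'}{A}e,\ Q-\ip{w'}{Q}e)$ has values in $(w')^\perp$, and by (i) it is
positive for $w'$ close to $w$.
\end{proof}

The following theorem shows that the behavior of $F_w$ changes abruptly when the
number of variables exceeds the index.

\begin{thm}\label{index}
Let $w\in B$ and $\nu:=\nu(K,w)$.
\begin{itemize}
\item[i)] Let $n\le\nu$, let $C\subset\RR^n$ be compact and convex, and let
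$g:C\to\RR$ be any $\CC^2$ function. Then $g=F_w$ for some $\CC^2$ map $F$ which
is $K$--quasiconvex on a convex neighborhood of $C$.
\item[ii)] Let $n$ be arbitrary, and let $F$ be $\CC^2$ and $K$--quasiconvex on
an open convex set $\Omega\subset\RR^n$. If $x\in\Omega$ and $D^2F_w(x)$ is
negative definite on a subspace $V\subset\ker DF_w(x)$, then $\dim V\le\nu$.
\item[iii)] In the setting of {\rm(ii)}, assume that no $F_d$ with $d\in G$ has a
degenerate critical point. If $S\subset\Omega$ is compact and convex and
$\dim S>\nu$, then $F_w$ attains its maximum over $S$ on the relative boundary of
$S$.
\end{itemize}
Consequently, $\nu$ is the largest Morse index of a critical point of $F_w$,
among all $K$--quasiconvex $\CC^2$ maps on open convex sets of any dimension.
\end{thm}
\begin{proof}
(i) By restriction to a subspace, there is a positive pair $(A,Q)$ on $\RR^n$
with values in $w^\perp$. For $s>0$ define
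\begin{equation}\label{construction}
F(x):=s^2Ax+sQ(x)+g(x)e.
\end{equation}
Then $F_w=g$. As $s\to\infty$, the pair $(s^{-2}J_F(x),(2s)^{-1}H_F(x))$ tends to
$(A,Q)$, uniformly on a compact convex neighborhood of $C$. By Lemma
\ref{basic}(i)--(ii), $F$ is $K$--quasiconvex there when $s$ is large.

(ii) Let $(A,Q)$ be the restriction of $(J_F(x),H_F(x))$ to $V$. Then
$A(V)\subset w^\perp$. If $d\in G$, $h\in V\setminus\{0\}$ and $\ip{d}{Ah}=0$,
Lemma \ref{scalar}(ii) gives $\ip{d}{Q(h)}\ge0>\ip{w}{Q(h)}$. Now apply Lemma
\ref{basic}(iv).

(iii) We first show that, for some $L>0$,
\begin{equation}\label{L}
D^2F_d(x)[h,h]\ge-L\,|DF_d(x)h|\qquad\mbox{for all }x\in S,\ d\in G,\ \|h\|=1.
\end{equation}
By compactness, it suffices to do so near each $(x_0,d_0)\in S\times G$. If
$\nabla F_{d_0}(x_0)=0$, the Hessian there is nonsingular and, by Lemma
\ref{scalar}(ii), positive semidefinite. So it is positive definite for nearby
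$(x,d)$. Otherwise $\|\nabla F_d(x)\|$ is bounded away from zero near
$(x_0,d_0)$. Let $h'$ be the projection of $h$ onto $\nabla F_d(x)^\perp$. Since
$D^2F_d(x)[h',h']\ge0$, we get
$$
D^2F_d(x)[h,h]\ge D^2F_d(x)[h-h',h+h']\ge
-2\|D^2F_d(x)\|\frac{|DF_d(x)h|}{\|\nabla F_d(x)\|},
$$
and \eqref{L} follows.

Let $\phi(x):=\exp(L^2\|x\|^2/2)$. For $\|h\|=1$,
\begin{equation}\label{phi}
D^2\phi(x)[h,h]=\phi(x)\big(L^2+L^4\ip{x}{h}^2\big)\ge2L\,|D\phi(x)h|.
\end{equation}
Take $\varepsilon>0$ and put $\tilde F:=F+\varepsilon\phi e$, so that
$\tilde F_d=F_d+\varepsilon\phi$. If $x\in S$, $d\in G$, $\|h\|=1$ and
$D\tilde F_d(x)h=0$, then $|DF_d(x)h|=\varepsilon|D\phi(x)h|$. From \eqref{L} and
\eqref{phi} we obtain
$D^2\tilde F_d(x)[h,h]\ge\frac{\varepsilon}{2}D^2\phi(x)[h,h]>0$. Hence
$(J_{\tilde F}(x),H_{\tilde F}(x))$ is positive for every $x\in S$.

Suppose that $\tilde F_w$ attains its maximum over $S$ at a relative interior
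point $x$. On $V:=\spn(S-S)$ we have $D\tilde F_w(x)=0$ and
$D^2\tilde F_w(x)\le0$. Lemma \ref{basic}(iv) then gives $\dim S\le\nu$, a
contradiction. So $F_w+\varepsilon\phi$ attains its maximum on the relative
boundary, and we let $\varepsilon\to0$.

The last assertion follows from (ii), and from (i) with $g(x)=-\|x\|^2$.
\end{proof}

For large $s$, the maps \eqref{construction} satisfy the nondegeneracy assumption
of (iii), so the threshold in (iii) is sharp as well. When the index is zero, no
regularity of $F$ is needed.

\begin{propn}\label{zero}
For $w\in B$, the following are equivalent:
\begin{itemize}
\item[i)] $\nu(K,w)=0$;
\item[ii)] $w\in\conv(G\cap a^\perp)$ for every $a\in w^\perp$;
\item[iii)] $F_w$ is quasiconvex for every $K$--quasiconvex function $F$ on a
convex set.
\end{itemize}
\end{propn}
\begin{proof}
Suppose that (ii) fails for some $a$. The set $\conv(G\cap a^\perp)$ is compact,
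possibly empty, so there is $b$ with $\ip{d}{b}>\ip{w}{b}$ for all
$d\in G\cap a^\perp$. Lemma \ref{basic}(iv), applied to the pair $(ta,t^2b)$ on
$\RR$, gives $\nu(K,w)\ge1$. Thus (i) implies (ii).

Assume (ii). Let $F$ be $K$--quasiconvex, and suppose that
$F_w(z)>\max\{F_w(x),F_w(y)\}$ for some $z\in[x,y]$. Put
\begin{equation}\label{pqa}
p:=F(z)-F(x),\qquad q:=F(z)-F(y),\qquad
a:=\frac{p}{\ip{w}{p}}-\frac{q}{\ip{w}{q}}.
\end{equation}
Both denominators are positive, and $a\in w^\perp$. By (ii), some
$d\in G\cap a^\perp$ has $\ip{d}{p}>0$. Since $\ip{d}{a}=0$, also $\ip{d}{q}>0$.
This contradicts the quasiconvexity of $F_d$ and proves (iii).

Finally, if $\nu(K,w)\ge1$, Theorem \ref{index}(i) with $g(t)=-t^2$ on $[-1,1]$
shows that (iii) fails.
\end{proof}

The last counterexample can be made $\CC^1$ and $K$--quasiconvex on all of $\RR$,
which is the setting of \cite{source}. Indeed, on $[-1,1]$ no derivative $F_d'$
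passes from positive to negative values, and this remains true when $F$ is
continued along its tangent lines at $\pm1$.

\section{Scalarization analysis}\label{analysis}

We now turn from single weights to the whole cone. The relevant hypothesis is
the following.

\medskip
\noindent{\bf Condition E.} Every edge of $B$ is contained in $G$.
\medskip

Equivalently, every two-dimensional face of $K^\star$ lies in the closure of the
union of its extreme rays. The condition holds whenever $B$ has no edges. This is
the case for the Lorentz cones, and more generally for the cones
$\{(t,y):t\ge\|y\|_p\}\subset\RR^m$ with $1<p<\infty$ and $m\ge3$. It is also the
case for the real and complex semidefinite cones, whose faces have dimensions
$j(j+1)/2$ and $j^2$, respectively. It fails for every polyhedral cone with
$m\ge2$.

\begin{thm}\label{main}
The following are equivalent, where $C$ ranges over the nonempty convex subsets
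of all spaces $\RR^n$:
\begin{itemize}
\item[a)] $K$ satisfies Condition E;
\item[b)] for every $K$--quasiconvex $F:C\to\RR^m$ and every $w\in K^\star$, the
function $F_w$ is quasiconvex;
\item[c)] for every continuous $K$--quasiconvex $F:C\to\RR^m$, the set $F(C)+K$ is
convex;
\item[d)] for every continuous $K$--quasiconvex $F:C\to\RR^m$, each weakly
efficient point of \eqref{P} minimizes $F_w$ over $C$ for some $w\in B$.
\end{itemize}
If Condition E fails, there is a polynomial map of degree two, $K$--quasiconvex
on a ball of $\RR^{m-1}$, for which the center is efficient but is not even a
local minimizer of any $F_w$ with $w\in B$.
\end{thm}
\begin{proof}
Assume (a). By Lemma \ref{section}, all extreme points of the compact convex set
$B\cap a^\perp$ belong to $G$. Hence $B\cap a^\perp=\conv(G\cap a^\perp)$ for
every $a$, and Proposition \ref{zero} gives (b).

The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) belong to the known theory of
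$*$--quasiconvex functions \cite{jon,tanaka,fhv}; we include the short arguments.
Fix $x,y\in C$, put $z_t:=(1-t)x+ty$, and consider the compact set
$$
Z:=\{(t,\lambda)\in[0,1]^2:F(z_t)\preceq_K(1-\lambda)F(x)+\lambda F(y)\}.
$$
For each $t$, the corresponding values of $\lambda$ form an interval. This
interval is nonempty. Otherwise $F(z_t)$ could be strictly separated from the
closed convex set $[F(x),F(y)]-K$, and the separating vector would be a weight
$w\in K^\star$ violating (b). A compact set with nonempty connected fibers over
$[0,1]$ is connected. As $Z$ contains $(0,0)$ and $(1,1)$, every
$\lambda\in[0,1]$ occurs in $Z$, which proves (c). If $x^*$ is weakly efficient,
then $F(C)+K$ and $F(x^*)-\inte(K)$ are disjoint. Under (c) they can be separated,
which gives (d).

It remains to prove the last assertion, which contradicts (d). Let $\Phi$ be an
edge of $B$ and $w_0\in\Phi\setminus G$. Two distinct points of $B$ are linearly
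independent, so there is $a_0$ with $\Phi\cap a_0^\perp=\{w_0\}$. Since $\Phi$ is
a face, a convex combination of points of $G\cap a_0^\perp$ equal to $w_0$ could
only involve points of $\Phi\cap G\cap a_0^\perp$, and this set is empty. By
Proposition \ref{zero}, $\nu(K,w_0)\ge1$. By Lemma \ref{basic}(v), we also have
$\nu(K,w)\ge1$ for some $w\in B\cap\inte(K^\star)$.

Take a positive pair $(ta,t^2b)$ on $\RR$ with $a,b\in w^\perp$. By Lemma
\ref{basic}(iii), $a\ne0$. Subtracting a small positive multiple of $e$ from $b$,
we keep positivity and obtain $\ip{w}{b}<0$. Write $w^\perp=\RR a\oplus U$, and
define on $\RR\times U\cong\RR^{m-1}$
$$
F(t,u):=ta+u+t^2b+M\|u\|^2e.
$$
On the compact set
$\{(d,t,u):d\in G,\ t^2+\|u\|^2=1,\ \ip{d}{ta+u}=0\}$, the function
$t^2\ip{d}{b}$ is positive wherever $u=0$. By Lemma \ref{finsler}, the pair
$(J_F(0),H_F(0))$ is positive for large $M$. By Lemma \ref{basic}(i)--(ii), $F$ is
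$K$--quasiconvex on a small ball $C$ centered at $0$.

The Jacobian $J_F(0)$ is an isomorphism onto $w^\perp$, and
$w^\perp\cap(-K)=\{0\}$ because $w\in\inte(K^\star)$. Hence
$\mbox{dist}(F(h),-K)\ge c\|h\|-O(\|h\|^2)$ for some $c>0$. After shrinking $C$,
the point $0$ is efficient. If $0$ were a local minimizer of $F_{w'}$ with
$w'\in B$, then $w'$ would be orthogonal to $w^\perp$, so $w'=w$. But
$F_w(t,0)=t^2\ip{w}{b}<0$ for $t\ne0$.
\end{proof}

For instance, if a symmetric matrix function has convex level sets in the
semidefinite order, then its trace is quasiconvex. The theorem does not reduce
such problems to $K$--convex ones: for any cone, the quotient of a $K$--convex map
by a positive affine function is $K$--quasiconvex, and usually it is not
$K$--convex.

Next we compute the index for cones that violate Condition E.

\begin{propn}\label{product}
If $w_i\in K_i^\star\setminus\{0\}$ for $i=1,2$, then
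$$
\nu\big(K_1\times K_2,(w_1,w_2)\big)=\nu(K_1,w_1)+\nu(K_2,w_2)+1.
$$
\end{propn}
\begin{proof}
Write $\nu_i:=\nu(K_i,w_i)$ and $w:=(w_1,w_2)$. Choose $e_i\in\inte(K_i)$ with
$\ip{w_i}{e_i}=1$, and let $G_i$ be the corresponding sets. The extreme rays of
$K_1^\star\times K_2^\star$ are those of the two factors. So a pair is positive for
$K_1\times K_2$ exactly when its two components are positive.

Take a positive pair on $V$ with values in $w^\perp$ and components $(A_i,Q_i)$.
The forms $\ip{w_1}{A_1h}$ and $\ip{w_2}{A_2h}$ are opposite, so they have a
common kernel $V_0$ of codimension at most one. Diagonalizing
$\ip{w_1}{Q_1}=-\ip{w_2}{Q_2}$ on $V_0$, we write $V_0=V_1\oplus V_2$ with
$\ip{w_i}{Q_i}\le0$ on $V_i$. By Lemma \ref{basic}(iv), $\dim V_i\le\nu_i$. Thus
$\dim V\le\nu_1+\nu_2+1$.

Conversely, let $(A_i,Q_i)$ now be a positive pair on $\RR^{\nu_i}$ with values
in $w_i^\perp$. Choose $\eta>0$ such that both pairs
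$(A_i,\,Q_i-\eta\|\cdot\|^2e_i)$ are positive. For
$h=(u_1,u_2,t)\in\RR^{\nu_1}\times\RR^{\nu_2}\times\RR$, put
$\rho(h):=\eta(\|u_2\|^2-\|u_1\|^2)$ and
\begin{align*}
\hat A_1h&:=A_1u_1+te_1,&
\hat Q_1(h)&:=Q_1(u_1)+\big(Mt^2+\rho(h)\big)e_1-Mt\,\hat A_1h,\\
\hat A_2h&:=A_2u_2-te_2,&
\hat Q_2(h)&:=Q_2(u_2)+\big(Mt^2-\rho(h)\big)e_2+Mt\,\hat A_2h.
\end{align*}
We have $\ip{w_1}{\hat A_1h}=t=-\ip{w_2}{\hat A_2h}$ and
$\ip{w_1}{\hat Q_1(h)}=\rho(h)=-\ip{w_2}{\hat Q_2(h)}$, so the resulting pair has
values in $w^\perp$. If $d\in G_1$, $\|h\|=1$ and $\ip{d}{\hat A_1h}=0$, then
$$
\ip{d}{\hat Q_1(h)}
=\big[\ip{d}{Q_1(u_1)}-\eta\|u_1\|^2+\eta\|u_2\|^2\big]+Mt^2.
$$
By the choice of $\eta$, the bracket is positive when $t=0$. Lemma \ref{finsler}
shows that $(\hat A_1,\hat Q_1)$ is positive for large $M$, and the same argument
applies to $(\hat A_2,\hat Q_2)$.
\end{proof}

\begin{cor}\label{symmetric}
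Let $K$ be a product of $r$ cones satisfying Condition E, for instance a
symmetric cone with $r$ irreducible factors. Then $\nu(K,w)=r-1$ for every
$w\in\inte(K^\star)$.
\end{cor}
\begin{proof}
Combine Theorem \ref{main} with Propositions \ref{zero} and \ref{product}. An
irreducible symmetric cone is self-dual, and its faces have dimensions
$j+\kappa j(j-1)/2$, where $j\ge0$ is an integer and $\kappa\ge1$ is the Peirce
constant; see \cite{fk}. So it has no two-dimensional face.
\end{proof}

In particular, the orthant attains the bound $m-1$ of Lemma \ref{basic}(iii). A
polyhedral cone with many facets imposes many more conditions on $F$, but it
attains this bound too.

\begin{thm}\label{polyhedral}
If $K$ is polyhedral, then $\nu(K,w)=m-1$ for all $w$ in a nonempty relatively
open subset of $B$.
\end{thm}
\begin{proof}
We claim that for every $N$--dimensional polytope $P\subset\RR^N$ there are
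$w\in\inte(P)$ and quadratic forms $q_d$ on $\RR^N$, depending affinely on
$d\in\RR^N$, such that $q_w=0$ and
\begin{equation}\label{claim}
d\mbox{ a vertex of }P,\quad h\ne0,\quad\ip{d-w}{h}=0
\qquad\Longrightarrow\qquad q_d(h)>0.
\end{equation}
This suffices. Indeed, identify the affine hull of $B$ with $\RR^{m-1}$ and take
$P=B$. Each affine function on this hull is the pairing with a unique vector of
$\RR^m$. So the functions $d\mapsto\ip{d-w}{h}$ and $d\mapsto q_d(h)$ define
vectors $Ah$ and $Q(h)$ in $w^\perp$, and \eqref{claim} says that $(A,Q)$ is
positive. Lemma \ref{basic}(iii) and (v) then give the theorem.

The claim is invariant under affine changes of coordinates, and it is trivial for
$N=0$. Let $N\ge1$, and apply the induction hypothesis to a facet $P'$ of $P$.
Choose coordinates $d=(p,z)\in\RR^{N-1}\times\RR$ such that $P'=P\cap\{z=0\}$, the
point obtained for $P'$ is the origin, and $(0,1)\in\inte(P)$. The forms $q'_p$
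obtained for $P'$ are then linear in $p$. For $h=(u,t)$ and $0<\varepsilon<1$, put
$$
w:=(0,\varepsilon),\qquad
q_d(h):=q'_p(u)+(z-\varepsilon)\big(M\|u\|^2-t^2\big).
$$
Then $w\in\inte(P)$ and $q_w=0$. The constraint in \eqref{claim} reads
$\ip{p}{u}+(z-\varepsilon)t=0$. Let $z_0>0$ be the least height of a vertex
outside $P'$, and assume $\varepsilon\le z_0/2$. Then $z\ne\varepsilon$ at every
vertex, so the constraint and $h\ne0$ force $u\ne0$.

For the vertices outside $P'$ we have $z-\varepsilon\ge z_0/2$. Hence
$|t|\le c\|u\|$ and $|q'_p(u)|\le c\|u\|^2$, with $c$ independent of
$\varepsilon$. Fix $M>c^2+2c/z_0$. Then $q_d(h)>0$ at these vertices.

For the vertices of $P'$ we have $t=\ip{p}{u}/\varepsilon$, so
$$
q_d(h)=q'_p(u)+\varepsilon^{-1}\ip{p}{u}^2-\varepsilon M\|u\|^2.
$$
By the induction hypothesis and Lemma \ref{finsler}, there are
$\Lambda,\gamma>0$ such that $q'_p(u)+\Lambda\ip{p}{u}^2\ge\gamma\|u\|^2$ for all
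$u$ and all vertices $p$ of $P'$. Taking
$\varepsilon<\min\{1/\Lambda,\gamma/M\}$ completes the induction.
\end{proof}

Thus, in $\RR^m$ with $m\ge3$, the Lorentz cone has index zero, while each of its
polyhedral approximations has weights of index $m-1$. The next estimate shows
that the size of the failure is nevertheless small when the edges are short.

\begin{propn}
Suppose that every point on an edge of $B$ is within distance $\eta\ge0$ of $G$.
If $F$ is $K$--quasiconvex on $C$, $w\in B$, $x,y\in C$ and $z\in[x,y]$, then
$$
F_w(z)\le\max\{F_w(x),F_w(y)\}+\eta\max\{\|F(z)-F(x)\|,\|F(z)-F(y)\|\}.
$$
\end{propn}
\begin{proof}
We may assume $F_w(z)>\max\{F_w(x),F_w(y)\}$. With the notation \eqref{pqa}, let
$u$ be an extreme point of $B\cap a^\perp$ maximizing $\ip{\cdot}{p}$. Then
$\ip{u}{p}\ge\ip{w}{p}$ and, since $\ip{u}{a}=0$, also $\ip{u}{q}\ge\ip{w}{q}$. By
Lemma \ref{section}, $\|u-d\|\le\eta$ for some $d\in G$. As
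$\min\{\ip{d}{p},\ip{d}{q}\}\le0$, we conclude that
$\min\{\ip{w}{p},\ip{w}{q}\}\le\eta\max\{\|p\|,\|q\|\}$.
\end{proof}

We close the section with two examples. The first shows that the closure in the
definition of $G$ matters. In the second, the index is limited by a topological
obstruction.

\begin{example}
Let $B$ be the set of real $p\times p$ correlation matrices, $p\ge2$, and let $K$
be the dual, in $\spn(B)$, of the cone generated by $B$. Then \emph{Condition E
holds if and only if $p+1$ is not a triangular number}.

Indeed, a matrix of rank $r$ in $B$ is the Gram matrix of unit vectors
$v_1,\dots,v_p$ spanning $\RR^r$. By \cite{litam}, the smallest face containing it
has dimension $r(r+1)/2-\dim\spn\{v_iv_i^T\}$. For generic $v_i$, this span has
dimension $\min\{p,r(r+1)/2\}$. An inner point of an edge therefore satisfies
$r(r+1)/2\le p+1$. If $r(r+1)/2\le p$, perturbing the $v_i$ shows that it is a
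limit of extreme points. If instead $r(r+1)/2=p+1$ for some $r$, a generic matrix
of rank $r$ lies on an edge, whereas all extreme points, and hence all points of
$G$, have smaller rank.
\end{example}

\begin{example}
Let $K$ be the cone of nonnegative trigonometric polynomials of degree at most
$N\ge1$, with $e=1$. Then $G$ is the set of point evaluations. Let $w$ be the mean
value over the circle. We show that $\nu(K,w)=2\lfloor N/2\rfloor$.

On the polynomials $h$ of mean zero and degree at most $\lfloor N/2\rfloor$, the
pair $Ah:=h$, $Q(h):=\ip{w}{h^2}-h^2$ is positive with values in $w^\perp$. This
gives the lower bound.

Conversely, let $(A,Q)$ be a positive pair on $V$ with values in $w^\perp$. For
every $\alpha$, the weight $w$ is the average of the evaluations at the points
$\alpha+2\pi j/(N+1)$, $0\le j\le N$. Let $T_\alpha h$ be the vector of values of
$Ah$ at these points. By Lemma \ref{basic}(iii), $T_\alpha$ maps $V$ injectively
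into $\{y\in\RR^{N+1}:\sum_j y_j=0\}$, so $\dim V\le N$. If $\dim V=N$, then
$\det(T_\alpha T_0^{-1})$ is continuous and never zero, hence positive. For
$\alpha=2\pi/(N+1)$, the map $T_\alpha T_0^{-1}$ is the cyclic shift, whose
determinant on that hyperplane is $(-1)^N$. So $\dim V=N$ is possible only for
even $N$.
\end{example}

\section{The limit of the inexact projected gradient algorithm}\label{alg}

Let $F$ be $\CC^1$ and let $C$ be closed and convex. We recall the method studied
in \cite{fukuda,source}. Fix a compact set $\Gamma$ of unit vectors whose convex
conic hull is $K^\star$, and parameters $\hat\beta>0$, $\delta\in(0,1)$, $\tau>1$
and $\sigma\in[0,1)$. Put
$$
\varphi(y):=\max_{\omega\in\Gamma}\ip{\omega}{y},\qquad
h_x(v):=\hat\beta\varphi(J_F(x)v)+\|v\|^2/2,\qquad
\theta(x):=\min_{v\in C-x}h_x(v).
$$
Note that $\theta\le0$, and that $0\notin\conv(\Gamma)$ because $K^\star$ is
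pointed. A point $x\in C$ is \emph{stationary} if $\varphi(J_F(x)v)\ge0$ for all
$v\in C-x$.

\medskip
\noindent{\bf Initialization:} Choose $x^0\in C$.

\smallskip
\noindent{\bf Iterative step:} Stop if $x^k$ is stationary. Otherwise find
$\omega^k\in\conv(\Gamma)$ such that the projection
$v^k:=P_{C-x^k}(-\hat\beta J_F(x^k)^T\omega^k)$ satisfies
$h_{x^k}(v^k)\le(1-\sigma)\theta(x^k)$. Put $x^{k+1}:=x^k+t_kv^k$, where $t_k$ is
the largest $t\in\{1,\tau^{-1},\tau^{-2},\dots\}$ with
$F(x^k+tv^k)\preceq_KF(x^k)+\delta tJ_F(x^k)v^k$.
\medskip

Suppose that $F$ is $K$--quasiconvex on $\RR^n$ and that some $x\in C$ satisfies
$F(x)\preceq_KF(x^k)$ for all $k$. By \cite[Theorem 4.1]{source}, an infinite
sequence $(x^k)_{k\in\NN}$ then converges to a stationary point. Under Condition
E we can say which scalar problem this point solves. We start with a vector form
of the classical fact that a quasiconvex function is pseudoconvex wherever its
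gradient does not vanish; see \cite{cf}, and \cite{ivanov} for a related
criterion for weak efficiency.

\begin{lem}\label{kkt}
Assume Condition E, and let $F$ be $K$--quasiconvex on $C$. Suppose that
$x^*\in C$ and $\omega\in K^\star\setminus\{0\}$ satisfy
\begin{equation}\label{vi}
\ip{\omega}{J_F(x^*)(y-x^*)}\ge0\qquad\mbox{for all }y\in C.
\end{equation}
Then $x^*$ minimizes $F_\omega$ over $C$, or else
\begin{equation}\label{degenerate}
J_F(x^*)(C-x^*)\subset\spn(K\cap\omega^\perp).
\end{equation}
\end{lem}
\begin{proof}
Suppose that $Y:=\{y\in C:F_\omega(y)<F_\omega(x^*)\}$ is nonempty. Take $y\in Y$
and $w\in K^\star$. For all small $\varepsilon\ge0$ we have
$F_{\omega+\varepsilon w}(y)<F_{\omega+\varepsilon w}(x^*)$. By Theorem
\ref{main} and Lemma \ref{scalar}(i),
$$
\ip{\omega+\varepsilon w}{J_F(x^*)(y-x^*)}\le0.
$$
With $\varepsilon=0$ and \eqref{vi}, this gives
$\ip{\omega}{J_F(x^*)(y-x^*)}=0$. With $\varepsilon>0$ it then gives
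$\ip{w}{J_F(x^*)(y-x^*)}\le0$. Therefore
$-J_F(x^*)(y-x^*)\in K\cap\omega^\perp$ for all $y\in Y$. Since $Y$ is relatively
open in the convex set $C$, the two sets have the same affine hull, and
\eqref{degenerate} follows.
\end{proof}

\begin{thm}\label{limit}
Assume Condition E, and let $F$ be $K$--quasiconvex on $C$. Suppose that
$(x^k)_{k\in\NN}$ converges to a stationary point $x^*$, and let $\omega$ be an
accumulation point of $(\omega^k)_{k\in\NN}$. Unless \eqref{degenerate} holds,
$x^*$ is a global minimizer of $F_\omega$ over $C$. In particular, $x^*$ is such a
minimizer in each of the following cases:
\begin{itemize}
\item[i)] $\omega\in\inte(K^\star)$ and $J_F(x^*)(C-x^*)\ne\{0\}$;
\item[ii)] $K$ is a Lorentz cone, $m\ge3$, and $J_F(x^*)(C-x^*)$ is not contained
in a line.
\end{itemize}
\end{thm}
\begin{proof}
Along a subsequence with $\omega^k\to\omega$, continuity of the projection gives
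$$
v^k=P_C\big(x^k-\hat\beta J_F(x^k)^T\omega^k\big)-x^k\ \longrightarrow\
v:=P_C\big(x^*-\hat\beta J_F(x^*)^T\omega\big)-x^*.
$$
From $h_{x^k}(v^k)\le0$ we get $h_{x^*}(v)\le0$, while stationarity gives
$h_{x^*}(v)\ge\|v\|^2/2$. So $v=0$, which is equivalent to \eqref{vi}, and Lemma
\ref{kkt} applies. The face $K\cap\omega^\perp$ is $\{0\}$ in case (i), and it is
$\{0\}$ or a ray in case (ii).
\end{proof}

The alternative \eqref{degenerate} is already needed for the scalar function
$F(t)=t^3$. Moreover, Lemma \ref{kkt} is false for every cone that violates
Condition E. In the example of Theorem \ref{main}, the center satisfies
\eqref{vi} with an interior weight and the Jacobian there is injective, yet the
center minimizes no weighted sum.

\section{Final Remarks}\label{final}

We have shown that the loss of quasiconvexity under linear scalarization depends
on the ordering cone, and that the index measures it exactly. Under Condition E,
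weighted sums are quasiconvex, and for continuous objectives they recover all
weakly efficient points. For a polyhedral cone in $\RR^m$, a weighted sum can be
an arbitrary smooth function on a ball of $\RR^{m-1}$. So the motivation given in
\cite{source} for avoiding scalarization applies in the strongest form to
polyhedral orders, and does not apply to the Lorentz and semidefinite orders.

Two questions remain open. We do not know whether the maximum principle of
Theorem \ref{index}(iii) holds without the nondegeneracy assumption, or for merely
continuous $F$; Proposition \ref{zero} settles this only for index zero. It would
also be useful to describe the cones whose weights all have index at most one as
explicitly as Condition E describes those of index zero.

\end{document}
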